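# A Mignot-type theorem for pseudomonotone and quasimonotone mappings in $\mathbb R^n$, with applications to linesearch methods

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the regularity that pseudomonotonicity alone imposes on the direction $F/\|F\|$ of a mapping in $\mathbb R^n$. For every quasimonotone mapping, possibly set-valued, the direction has a first-order expansion at almost every point where it is defined, provided that displacements along $F(x)$ are measured by their square root. The derivative is positive semidefinite. In particular, at such a point the direction is differentiable along the hyperplane orthogonal to $F(x)$, and its increments are $o(r^{1/2})$. This order is sharp: the direction of a continuous pseudomonotone mapping without zeros can be nowhere differentiable. The proof combines a Minty-type change of variables with Vittone's Rademacher theorem in Heisenberg groups. We also prove an oscillation estimate with an absolute constant. Applications concern normalized Armijo linesearches at random points, generic polyhedral variational inequalities, nested convex sets and Slutsky matrices.

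**Keywords** Pseudomonotone mapping · Quasimonotone mapping · Linesearch methods · Almost everywhere differentiability · Intrinsic Lipschitz graph

**Mathematics Subject Classification** 47H05 · 47J20 · 26B05 · 53C17 · 65K15

## 1 Introduction

Let $C\subset\mathbb R^n$ be closed and convex, and let $F:C\to\mathbb R^n$ be pseudomonotone. We write $\mathrm{Sol}(C,F)$ for the solution set of the variational inequality problem

$$\text{Find } x^*\in C:\quad \langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in C.\tag{1}$$

When $F$ is not known to be Lipschitz continuous, projection methods for (1) usually rely on a linesearch [9, 11]. Anh [3] treated in this way a bilevel version of the split problem of Censor et al. [6]. His algorithm applies the following rule to each of its two lower-level mappings. For a fixed $\gamma\in(0,1)$, it computes $d=x-P_C(x-F(x))$ and finds the least integer $j\ge0$ with

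$$\langle F(x-\gamma^jd),d\rangle\ge\tfrac12\|d\|^2.\tag{2}$$

Continuity makes this search finite, but gives no bound on its length. Recent quantitative analyses assume local Lipschitz or Hölder continuity, even for monotone mappings [18, 20, 23].

The test mapping of [3, Example 2] is $F(x)=(\|x\|^2+2)a$. It fails to be monotone and Lipschitz only because of its length. The length is irrelevant, however, since multiplying $F$ by a positive function changes neither pseudomonotonicity nor $\mathrm{Sol}(C,F)$. This raises the question: *how irregular can the direction of a pseudomonotone mapping be?*

For monotone mappings the answer is classical. Their graphs become Lipschitz graphs after Minty's change of variables [16], and Mignot [15] deduced that they are differentiable almost everywhere; see also [1]. Less is known under generalized monotonicity. Crouzeix [7] proved that quasiconvex functions are differentiable almost everywhere, which concerns the existence of a gradient rather than its variation. Aussel and Eberhard [4] studied when quasimonotone operators have a single direction on a dense set. The condition that $F'(x)$ be positive semidefinite on $F(x)^\perp$ is known for mappings assumed to be differentiable [8]. We know of no earlier counterpart of Mignot's theorem. Minty's argument does not apply directly, because $I+F$ need not be injective.

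In this paper, we prove such a counterpart. Let $F$ be any quasimonotone mapping on a subset of $\mathbb R^n$, and let $f=F/\|F\|$ where $F\neq0$. Theorem 2 states that at almost every such point $x$ there is a positive semidefinite matrix $M$ with

$$f(y)=f(x)+M(y-x)+o\Big(\|y-x\|+|\langle f(x),y-x\rangle|^{1/2}\Big).$$

No continuity or measurability is assumed. Theorem 3 shows that the square root cannot be improved, so Mignot's theorem in its usual form is false for pseudomonotone directions. Theorem 1 gives a quantitative form of the exponent $1/2$.

Section 2 contains the definitions and the one deep result that we quote. Section 3 proves the three theorems. Section 4 applies them to the linesearch (2), to error bounds, to convex geometry and to demand theory.

## 2 Preliminaries

Throughout, $n\ge2$ and $m=n-1$. We write $\mathrm{vol}$ for Lebesgue outer measure and $\mathrm{Per}(K)$ for the surface area of a convex body $K$. A matrix $M$, not necessarily symmetric, is positive semidefinite if $\langle Mh,h\rangle\ge0$ for all $h$.

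**Definition 1** (cf. [12]) A mapping $T:\mathbb R^n\rightrightarrows\mathbb R^n$, possibly with empty values, is

(i) *pseudomonotone* if $\langle x^*,y-x\rangle\ge0\Rightarrow\langle y^*,y-x\rangle\ge0$;

(ii) *quasimonotone* if $\langle x^*,y-x\rangle>0\Rightarrow\langle y^*,y-x\rangle\ge0$,

for all $x,y$ and all $x^*\in T(x)$, $y^*\in T(y)$.

Pseudomonotone mappings are quasimonotone. We associate with $T$ the sets

$$\Gamma=\{(x,x^*/\|x^*\|):x^*\in T(x),\ x^*\ne0\},\qquad D=\{x:(x,u)\in\Gamma\text{ for some }u\}.$$

Quasimonotonicity means that

$$\min\{\langle u,y-x\rangle,\langle v,x-y\rangle\}\le0\quad\forall (x,u),(y,v)\in\Gamma.\tag{3}$$

For $x\in\mathbb R^n$ and $r>0$, put

$$\mathrm{osc}(x,r)=\sup\{\|u-v\|:(y,u),(y',v)\in\Gamma,\ \|y-x\|<r,\ \|y'-x\|<r\},$$

with $\sup\emptyset=0$. The sets $\{x:\mathrm{osc}(x,r)>\theta\}$ are open.

**Definition 2** A matrix $M$ is a *compensated derivative* of the direction of $T$ at $x\in D$ if there is exactly one $u$ with $(x,u)\in\Gamma$, if $Mu=M^Tu=0$, and if

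$$v=u+M(y-x)+o\Big(\|y-x\|+|\langle u,y-x\rangle|^{1/2}\Big)\quad\text{as }y\to x,\ (y,v)\in\Gamma.\tag{4}$$

The name comes from demand theory; see Corollary 4.

Given $E\subset\mathbb R^m\times\mathbb R$ and $\varphi:E\to\mathbb R^m$, define for $w=(a,s)\in E$ and $w'=(a',s')\in\mathbb R^m\times\mathbb R$

$$\tau(w,w')=s'-s-\langle\varphi(w),a'-a\rangle,\qquad \rho(w,w')=\max\{\|a'-a\|,|\tau(w,w')|^{1/2}\}.$$

**Lemma 1** (Vittone [21]) *Suppose that $\|\varphi(w')-\varphi(w)\|\le L\rho(w,w')$ for some $L$ and all $w,w'\in E$. Then for almost every $w\in E$ there is an $m\times m$ matrix $B$ such that*

$$\varphi(w')-\varphi(w)=B(a'-a)+o(\rho(w,w'))\quad\text{as }w'\to w,\ w'\in E.\tag{5}$$

This is the coordinate form of [21, Theorem 1.1], which states that intrinsic Lipschitz graphs of codimension at most $m$ in the Heisenberg group $\mathbb H^m$ are intrinsically differentiable almost everywhere. The extension theorem of the same paper allows the domain $E$ to be arbitrary.

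To see the correspondence, write $\mathbb H^m=\mathbb R^m\times\mathbb R^m\times\mathbb R$ with the product

$$(a,b,s)(a',b',s')=(a+a',\,b+b',\,s+s'+\langle b,a'\rangle).$$

Take the complementary subgroups $\mathbb W=\{b=0\}$ and $\mathbb V=\{a=0,\ s=0\}$. The intrinsic graph of $\varphi$ has codimension $m$ and consists of the points $g_w=(a,\varphi(w),s)$. Moreover,

$$g_w^{-1}g_{w'}=(a'-a,\ \varphi(w')-\varphi(w),\ \tau(w,w')).$$

Thus the hypothesis of Lemma 1 is the intrinsic Lipschitz condition. The intrinsic linear maps $\mathbb W\to\mathbb V$ are the maps $(a,s)\mapsto Ba$, so (5) is intrinsic differentiability. Haar measure on $\mathbb W$ is Lebesgue measure. The case of codimension one is due to Franchi, Serapioni and Serra Cassano [10].

## 3 The regularity theorems

We begin with a quantitative estimate. Its proof averages over directions the kind of argument used by Zajíček [22] for the points where a monotone operator is multivalued.

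**Theorem 1** *Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be quasimonotone, and let $r,\theta>0$. For every convex body $K$,*

$$\mathrm{vol}\{x\in K:\mathrm{osc}(x,r)>\theta\}\le110\,\frac r{\theta^2}\,\mathrm{Per}(K).\tag{6}$$

*Proof* We may assume $\theta<2$. For $g\in\mathbb R^n$, let $\Sigma_g$ be the set of points $x$ for which there are $(y,u),(y',v)\in\Gamma$ with

$$\|y-x\|<r,\quad\|y'-x\|<r,\quad\langle u,g\rangle>\theta/4,\quad\langle v,g\rangle<-\theta/4.$$

The set $\{(x,g):x\in\Sigma_g\}$ is open.

Suppose that $x$ and $x+\lambda g$ belong to $\Sigma_g$, where $\lambda>0$. Take the pair $(y,u)$ associated with the first point and the pair $(y',v)$ associated with the second. Since $\|y'-y-\lambda g\|<2r$, both $\langle u,y'-y\rangle$ and $\langle v,y-y'\rangle$ exceed $\lambda\theta/4-2r$. By (3), $\lambda<8r/\theta$.

So each line parallel to $g$ meets $\Sigma_g$ in a set of length at most $8r\|g\|/\theta$. Cauchy's projection formula gives

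$$\mathrm{vol}(\Sigma_g\cap K)\le\frac{4r}\theta\int_{\partial K}|\langle g,\nu\rangle|,$$

where $\nu$ is the outer unit normal. If $g$ is a standard Gaussian vector, then $\mathbb E|\langle g,\nu\rangle|=\sqrt{2/\pi}$, and hence

$$\mathbb E\,\mathrm{vol}(\Sigma_g\cap K)\le3.2\,r\,\mathrm{Per}(K)/\theta.\tag{7}$$

Now let $\mathrm{osc}(x,r)>\theta$, and choose corresponding directions $u,v$ with $\alpha:=\|u-v\|/2>\theta/2$. Since $u-v\perp u+v$, there are independent standard normal variables $X,Y$ with

$$\langle u,g\rangle=\alpha X+\sqrt{1-\alpha^2}\,Y,\qquad\langle v,g\rangle=-\alpha X+\sqrt{1-\alpha^2}\,Y.$$

Thus $x\in\Sigma_g$ whenever $X>1$ and $|Y|<\theta/4$. We have $\mathbb P(X>1)\ge0.158$. By concavity, $\mathbb P(|Y|<\theta/4)\ge(\theta/2)\mathbb P(|Y|<1/2)\ge0.19\,\theta$. Hence $\mathbb P(x\in\Sigma_g)\ge0.03\,\theta$. Fubini's theorem and (7) yield (6). □

The following theorem is our main result.

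**Theorem 2** *Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be quasimonotone. At almost every $x\in D$, the direction of $T$ has a positive semidefinite compensated derivative.*

*Proof* The argument has six steps. Its plan is that of Mignot's proof, with a nonlinear change of variables in place of Minty's and Lemma 1 in place of Rademacher's theorem.

**Step 1.** *Reduction to slopes.*

By Theorem 1, the set $Z=\{x:\inf_{r>0}\mathrm{osc}(x,r)>0\}$ is null. At $x\in D\setminus Z$ the direction $u$ is unique, and $v\to u$ as $y\to x$ with $(y,v)\in\Gamma$.

The set $\Gamma$ is the union of the $2n$ pieces on which a given coordinate of the direction has a given strict sign. If $x\notin Z$ and $(x,u)$ belongs to one piece, then so do all $(y,v)\in\Gamma$ with $y$ near $x$. It therefore suffices to treat one piece. After an orthogonal change of coordinates, we may assume that all directions have negative last coordinate.

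We identify $(x,u)\in\Gamma$ with the triple $(z,t,p)$ defined by

$$x=(z,t)\in\mathbb R^m\times\mathbb R,\qquad u=\frac{(p,-1)}{\sqrt{1+\|p\|^2}}.$$

For a second triple $(z',t',p')$, write $\Delta z=z'-z$, and similarly for other variables. Put $\sigma=\Delta t-\langle p,\Delta z\rangle$. Condition (3) becomes

$$\sigma\ge0\quad\text{or}\quad\sigma\le\langle\Delta p,\Delta z\rangle.\tag{8}$$

**Step 2.** *A change of variables turns $\Gamma$ into an intrinsic Lipschitz graph.*

Assign to each triple the point

$$w=(a,s)=\big(z+p,\ t+\tfrac12\|p\|^2\big),$$

and let $E$ be the set of these points. Direct computation gives

$$\Delta a=\Delta z+\Delta p,\qquad\tau:=\Delta s-\langle p,\Delta a\rangle=\sigma+\tfrac12\|\Delta p\|^2.\tag{9}$$

By (8), either $\tau\ge\frac12\|\Delta p\|^2$ or $\tau\le\langle\Delta p,\Delta a\rangle-\frac12\|\Delta p\|^2$. In both cases,

$$\tfrac12\|\Delta p\|^2\le|\tau|+\|\Delta p\|\,\|\Delta a\|.\tag{10}$$

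If $w=w'$, then (10) gives $p=p'$, so the triples coincide. We may therefore define $\varphi(w)=p$ and $\pi(w)=(z,t)$ on $E$, and $\pi(E)=D$. With $\rho=\rho(w,w')$, relations (9) and (10) imply

$$\|\Delta p\|\le3\rho,\qquad\|\Delta z\|\le4\rho,\qquad|\sigma|\le6\rho^2.\tag{11}$$

By Lemma 1, (5) holds outside a null set $E_0\subset E$. We fix one matrix $B=B(w)$ for each $w\in E\setminus E_0$.

**Step 3.** *A covering property.*

For $w\in E$, let $\Pi(w,r)=\{w'\in\mathbb R^n:\rho(w,w')\le r\}$. This is a compact neighbourhood of $w$ that shrinks to $w$ as $r\to0$. Its volume is $c_mr^{m+2}$, where $c_m$ depends only on $m$.

Let $Y\subset E$, and assign a radius $r(w)\in(0,1]$ to each $w\in Y$. We claim that there are countably many points $w_i\in Y$ such that, with $r_i=r(w_i)$,

$$\text{the sets }\Pi(w_i,r_i)\text{ are disjoint},\qquad Y\subset\bigcup_i\Pi(w_i,6r_i).\tag{12}$$

As in Vitali's lemma, select maximal disjoint families successively in the dyadic ranges of radii. The selected family is countable, because its members have interior points. For each $w'\in Y$, the set $\Pi(w',r(w'))$ meets a selected set $\Pi(w,r)$ with $r(w')\le2r$.

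Let $w''=(a'',s'')$ be a common point. Then $\|\Delta a\|\le3r$, and

$$\tau(w,w')=\tau(w,w'')-\tau(w',w'')-\langle\Delta p,a''-a'\rangle.$$

Thus $|\tau(w,w')|\le5r^2+2r\|\Delta p\|$. Inserting this in (10), we obtain $\|\Delta p\|^2\le10r^2+10r\|\Delta p\|$, so $\|\Delta p\|\le11r$. Hence $|\tau(w,w')|\le27r^2$ and $w'\in\Pi(w,6r)$, which proves the claim.

**Step 4.** *The map $\pi$ sends null sets to null sets. The image of $E_1=\{w\in E\setminus E_0:\det(I-B(w))=0\}$ is also null.*

By (11), for $w\in E$ with triple $(z,t,p)$,

$$\pi(E\cap\Pi(w,6r))\subset\{(z',t'):\|\Delta z\|\le24r,\ |\Delta t-\langle p,\Delta z\rangle|\le216r^2\}.\tag{13}$$

The set on the right has volume $216\cdot24^m\,\mathrm{vol}\,\Pi(w,r)$.

Let $Y\subset E$ be null and let $O\supset Y$ be open. Apply (12) with radii so small that $\Pi(w,r(w))\subset O$. This gives $\mathrm{vol}\,\pi(Y)\le216\cdot24^m\,\mathrm{vol}\,O$, so $\pi(Y)$ is null.

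Next let $Y$ be a bounded subset of $E_1$, let $O\supset Y$ be bounded and open, and let $\varepsilon>0$. At $w\in Y$, (5) and (9) give $\Delta z=(I-B)\Delta a+o(\rho)$. For small $r$, every point of the left side of (13) therefore has $\Delta z$ within distance $\varepsilon r$ of a fixed proper subspace of $\mathbb R^m$. Consequently,

$$\mathrm{vol}\,\pi(E\cap\Pi(w,6r))\le c_m'\,\varepsilon\,\mathrm{vol}\,\Pi(w,r),$$

where $c'_m$ depends only on $m$. Choose such radii with $\Pi(w,r(w))\subset O$. By (12), $\mathrm{vol}\,\pi(Y)\le c'_m\varepsilon\,\mathrm{vol}\,O$. Letting $\varepsilon\to0$, we conclude that $\pi(E_1)$ is null.

**Step 5.** *The set $E_2$ of points $w\in E\setminus E_0$ such that $\langle Bh,h-Bh\rangle<0$ for some $h$ is null.*

For $w\in E_2$, consider

$$H=\{(h,\beta)\in\mathbb R^m\times\mathbb R:\ \langle Bh,h-Bh\rangle<\beta-\tfrac12\|Bh\|^2<0\}.$$

This set is nonempty, open, and invariant under $(h,\beta)\mapsto(\lambda h,\lambda^2\beta)$ for $\lambda>0$. It therefore contains a closed ball $H_0$ of positive radius on which $\|h\|\le1$ and $|\beta|\le1$.

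Suppose that $w'\in E$ satisfies $(\Delta a/r,\tau/r^2)=(h,\beta)\in H_0$. By (5) and (9), uniformly as $r\to0$,

$$\sigma/r^2=\beta-\tfrac12\|Bh\|^2+o(1),\qquad\langle\Delta p,\Delta z\rangle/r^2=\langle Bh,h-Bh\rangle+o(1).$$

For small $r$ this contradicts (8). Hence there is an integer $k(w)$ such that, for all small $r$, the set $\Pi(w,r)\setminus E$ contains a compact set of volume at least $\mathrm{vol}\,\Pi(w,r)/k(w)$.

Let $Y\subset E_2$ be bounded, with $k(w)\le k$ on $Y$. Take an open set $O\supset Y$ with $\mathrm{vol}\,O\le\mathrm{vol}\,Y+\varepsilon$, and apply (12) with sufficiently small sets contained in $O$. Removing the corresponding compact sets from $O$ leaves a measurable superset of $Y$. Therefore $\sum_i\mathrm{vol}\,\Pi(w_i,r_i)\le k\varepsilon$, and (12) gives $\mathrm{vol}\,Y\le6^{m+2}k\varepsilon$. So $Y$ is null, and $E_2$ is a countable union of such sets.

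**Step 6.** *The expansion holds at every $x\in D$ outside $Z\cup\pi(E_0\cup E_1\cup E_2)$.*

The excluded set is null by Steps 1, 4 and 5. Write $x=\pi(w)$ and put $S=B(I-B)^{-1}$. Since $w\notin E_2$, the matrix $S$ is positive semidefinite.

As $(z',t')\to x$, we have $\Delta p\to0$ because $x\notin Z$. Hence $\rho\to0$. From (5) and (9),

$$\Delta a=(I-B)^{-1}\Delta z+o(\rho),\qquad\Delta p=S\Delta z+o(\rho).$$

It follows that

$$\rho\le\|\Delta a\|+\|\Delta p\|+|\sigma|^{1/2}\le O(\|\Delta z\|)+|\sigma|^{1/2}+o(\rho).$$

Absorbing the last term, we obtain

$$\Delta p=S\Delta z+o\big(\|\Delta z\|+|\sigma|^{1/2}\big)\quad\text{as }(z',t')\to(z,t).\tag{14}$$

It remains to return to unit vectors. Let $c=\sqrt{1+\|p\|^2}$, let $P$ be the orthogonal projection onto $u^\perp$, and let $J(z,t)=z$. The derivative of $p\mapsto(p,-1)/\sqrt{1+\|p\|^2}$ is $c^{-1}PJ^T$. For $y=(z',t')$, we have

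$$|\sigma|=c\,|\langle u,y-x\rangle|,\qquad \Delta z=JP(y-x)+O(|\sigma|).$$

Thus (14) gives (4) with $M=c^{-1}PJ^TSJP$. This matrix is positive semidefinite and satisfies $Mu=M^Tu=0$. □

**Remark 1** Let $F$ be single-valued, quasimonotone and without zeros on an open set, and let $f=F/\|F\|$. By Theorem 2, at almost every $x$ the restriction of $f$ to the hyperplane $x+F(x)^\perp$ is differentiable at $x$. Moreover,

$$\|f(y)-f(x)\|=o(\|y-x\|^{1/2}),\qquad\langle f(y),f(x)\rangle=1-o(\|y-x\|).\tag{15}$$

The inner product in (15) is the quantity that (2) tests for $f$ when there are no constraints.

We now show that no smaller modulus can be prescribed in (15). Rough intrinsic graphs were constructed in [14], and perturbations adapted to characteristic curves are used in [17]. The connection between such graphs and the operator $\mathcal D$ below is studied in [5].

**Theorem 3** *Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing, with $\omega(r)/\sqrt r\to0$ as $r\to0$. There is a continuous pseudomonotone mapping $F$ without zeros on $U=(0,1)\times\mathbb R$ whose direction $f$ satisfies*

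$$\limsup_{y\to x}\frac{\|f(y)-f(x)\|}{\omega(\|y-x\|)}=\infty\quad\text{at every }x\in U.$$

*Proof* For a smooth function $p(z,t)$, write $\mathcal Dp=\partial_zp+p\,\partial_tp$. We construct smooth functions $p_j$ on $\overline U$, of period 1 in $t$, with $\mathcal Dp_j\ge\frac12+2^{-j-1}$. Start with $p_0=z$ and $a_{-1}=1$.

Given $p_j$, let $\psi(z,t)$ be the value at $z=0$ of the solution of $dt/dz=p_j(z,t)$ through $(z,t)$. This function is smooth, and

$$\partial_z\psi+p_j\partial_t\psi=0,\qquad\partial_t\psi>0,\qquad\psi(z,t+1)=\psi(z,t)+1.$$

By periodicity, there is $\Lambda\ge1$ with $\Lambda^{-1}\le\partial_t\psi\le\Lambda$ and $|\partial_tp_j|\le\Lambda$. For a positive integer $N$, put

$$a_j=\Big(\frac{2^{-j-3}}{2\pi\Lambda N}\Big)^{1/2},\qquad q_j=a_j\sin(2\pi N\psi),\qquad p_{j+1}=p_j+q_j.$$

Since $a_j$ is a constant multiple of $N^{-1/2}$, we can choose $N$ so large that

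$$a_j\le\frac{a_{j-1}}{10},\qquad\Lambda a_j\le2^{-j-3},\qquad\frac{\Lambda^2}N\le\frac{a_j}4,\qquad\omega\Big(\frac\Lambda N\Big)\le\frac{a_j}{j+1}.$$

Because $\partial_zq_j+p_j\partial_tq_j=0$,

$$\mathcal Dp_{j+1}=\mathcal Dp_j+q_j\partial_tp_j+q_j\partial_tq_j\ge\mathcal Dp_j-\Lambda a_j-2\pi N\Lambda a_j^2\ge\tfrac12+2^{-j-2}.$$

This completes the induction. The functions $p_j$ converge uniformly to a continuous function $p$ with $|p-z|\le1/9$. Define $F_j=(p_j,-1)$ and $F=(p,-1)$.

Let $x,y\in U$ and $h=y-x\ne0$. At a zero of $\lambda\mapsto\langle F_j(x+\lambda h),h\rangle$ we have $h_2=p_jh_1$, so the derivative there is $h_1^2\,\mathcal Dp_j>0$. Hence $F_j$ is pseudomonotone, and the limit $F$ is quasimonotone. If $\langle F(x),y-x\rangle\ge0$, apply quasimonotonicity to $x$ and $y+\varepsilon F(x)$, and let $\varepsilon\downarrow0$. This shows that $F$ is pseudomonotone.

Fix $(z,t)\in U$ and $j$, and let $\Lambda,N,\psi$ be those of stage $j$. As $r$ runs over $[0,\Lambda/N]$, the function $N\psi(z,t+r)$ increases by at least 1. So some $r\in(0,\Lambda/N]$ satisfies $|q_j(z,t+r)-q_j(z,t)|\ge a_j$. Over this interval $p_j$ changes by at most $a_j/4$, and the later terms change by at most $2a_j/9$ in total. Therefore

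$$|p(z,t+r)-p(z,t)|\ge a_j/2\ge(j+1)\,\omega(r)/2.$$

Here $r\le a_j/4\to0$. Since $p$ is bounded, the increments of $p$ and $f$ are comparable, and the result follows. □

**Remark 2** Adding dummy variables gives such examples in every dimension $n\ge2$. For $\omega(r)=\sqrt r/\log(e/r)$, the direction is nowhere differentiable and satisfies no pointwise Hölder condition of order above $1/2$. By the theorems of Mignot and Rademacher, no positive rescaling of this $F$ is monotone or Lipschitz on any nonempty open set.

The first stage of the construction also shows that the exponent 2 in (6) cannot be lowered. Indeed, $F_1$ has $\mathrm{osc}(x,2/N)>cN^{-1/2}$ throughout $U$, with an absolute constant $c>0$.

## 4 Applications

### 4.1 The length of the linesearch

Let $C$ be a convex body and let $F:C\to\mathbb R^n$ be quasimonotone. Put $f=F/\|F\|$, with $f=0$ where $F=0$, and let $d(x)=x-P_C(x-f(x))$. We apply (2) to $f$. We also stop the search if a trial point is a zero of $F$, since that point solves (1). Let $j(x)\le\infty$ be the stopping index.

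**Corollary 1** *For every $\varepsilon\in(0,1)$ and every integer $j\ge0$,*

$$\mathrm{vol}\{x\in C:\|d(x)\|>\varepsilon,\ j(x)>j\}\le3520\,\gamma^j\,\mathrm{Per}(C)/\varepsilon.$$

*Proof* The properties of the projection give $\|d\|\le1$ and $\langle f(x),d\rangle\ge\|d\|^2$. If $j(x)>j$, the trial point $y=x-\gamma^jd$ therefore satisfies $F(y)\ne0$ and $\|f(y)-f(x)\|>\|d\|/2$.

Suppose that $2^{-i-1}<\|d\|\le2^{-i}$. Then $\mathrm{osc}(x,r)>2^{-i-2}$ for all $r>\gamma^j2^{-i}$. By Theorem 1, these points have outer measure at most $1760\cdot2^i\gamma^j\,\mathrm{Per}(C)$. Summing over $i\ge0$ with $2^i<1/\varepsilon$ gives the result. □

Suppose that $F$ is continuous and that $C$ contains a ball of radius $R$, so that $\mathrm{Per}(C)/\mathrm{vol}\,C\le n/R$. For $x$ uniform in $C$, summing the tail probabilities gives

$$\mathbb E\big[j(x)\mathbf 1_{\{\|d(x)\|>\varepsilon\}}\big]\le\log_{1/\gamma}\Big(1+\frac{3520\,n}{R\varepsilon}\Big)+\frac{2}{1-\gamma}.$$

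This bound does not depend on $F$. It concerns random points, and is not a complexity bound for the iterates of an algorithm.

### 4.2 Generic polyhedral problems

**Corollary 2** *Let $F:\mathbb R^n\to\mathbb R^n$ be continuous, pseudomonotone and without zeros, and let $k\ge1$. For almost every $(a_i,b_i)_{i\le k}\in(\mathbb R^{n+1})^k$, problem (1) on*

$$C=\{x:\langle a_i,x\rangle\ge b_i,\ i\le k\}$$

*has at most one solution. For the same data, if $x^*$ is a solution, there is $\kappa>0$ such that*

$$\|y-x^*\|\le\kappa\,\|y-P_C(y-F(y))\|$$

*for all $y$ near $x^*$ that satisfy with equality the constraints active at $x^*$.*

*Proof* We first consider one hyperplane. Let $G$ be continuous and quasimonotone on a Euclidean space. We claim that, for almost every $(a,b)$, the hyperplane $H=\{\langle a,\cdot\rangle=b\}$ contains at most one point $x$ at which $G(x)$ is a positive multiple of $a$, and that at such a point

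$$\|y-x\|\le\kappa\|P_{a^\perp}G(y)\|\quad\text{for some }\kappa\text{ and all }y\in H\text{ near }x.\tag{16}$$

This is trivial in dimension one. Otherwise, by reflection and scaling, it suffices to consider $a=(p,-1)$. Replace each triple $(z,t,p)$ of $G$ by its Legendre transform $(p,\langle p,z\rangle-t,z)$. The quantity $\sigma$ becomes $\sigma^*=\langle\Delta p,\Delta z\rangle-\sigma$. Condition (8) says that $\sigma\ge0$ or $\sigma^*\ge0$, so it also holds for the new triples.

Apply Theorem 2, in the form (14), to the new triples. For almost every $(p,b)$ there is at most one point $x$ as above, and there is then a matrix $S$ with

$$\Delta z=S\Delta p+o\big(\|\Delta p\|+|\sigma^*|^{1/2}\big).$$

By continuity of $G$, this expansion applies to the triple at $y$ as $y\to x$. For $y\in H$ we have $\sigma=0$, so $|\sigma^*|^{1/2}\le\|\Delta p\|+\|\Delta z\|$. Hence $\|y-x\|=O(\|\Delta z\|)=O(\|\Delta p\|)$. Finally, $P_{a^\perp}G(y)=\mu(y)P_{a^\perp}(\Delta p,0)$, where $\mu$ is bounded away from zero near $x$, and $q\mapsto P_{a^\perp}(q,0)$ is injective. This proves (16).

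Now let $J$ be a nonempty index set with linearly independent normals. Put $L_J=\{x:\langle a_i,x\rangle=b_i,\ i\in J\}$, and let $P_J$ be the projection onto the subspace parallel to $L_J$. We also set $L_\emptyset=\mathbb R^n$ and $P_\emptyset=I$. Call $x\in L_J$ a *$J$-point* if $F(x)=\sum_{i\in J}\lambda_ia_i$ with all $\lambda_i>0$.

Choose $j\in J$, fix the data indexed by $J\setminus\{j\}$, and apply the claim to $G=P_{J\setminus\{j\}}F$ on $L_{J\setminus\{j\}}$. For almost every $(a_j,b_j)$ there is at most one $J$-point $x$, and it satisfies $\|y-x\|\le\kappa\|P_JF(y)\|$ for $y\in L_J$ near $x$. For $i\notin J$, this point lies on the $i$th hyperplane for only one value of $b_i$. Since $F$ is continuous, the sets of data for which these properties fail are analytic, hence Lebesgue measurable. By Fubini's theorem they are null.

Fix data outside these null sets. Since $F$ has no zeros, Carathéodory's theorem shows that every solution is a $J$-point for some $J$. Thus $\mathrm{Sol}(C,F)$ is finite. It is also convex [9], so it has at most one point $x^*$, and the corresponding $J$ is exactly its active set.

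For $y\in L_J$ near $x^*$, the point $y-P_JF(y)$ belongs to $C\cap L_J$, and $F(y)-P_JF(y)$ is a positive combination of the $a_i$, $i\in J$. Therefore $y-P_C(y-F(y))=P_JF(y)$, which completes the proof. □

### 4.3 Nested convex sets

Alexandrov's theorem [2] gives, for each convex body, an exceptional set of surface measure zero. It says nothing about the union of these sets over an uncountable family, such as the sublevel sets of a quasiconvex function.

**Corollary 3** *Let $\mathcal K$ be a family of closed convex subsets of $\mathbb R^n$ that is totally ordered by inclusion. There is a Lebesgue null set $N$ with the following property. For every $K\in\mathcal K$ and every $x\in\partial K\setminus N$, the boundary $\partial K$ is locally the graph of a convex function with a second-order Taylor expansion at $x$.*

*Proof* Let $T(x)$ be the union of the normal cones at $x$ of the members of $\mathcal K$ containing $x$. If $x\in K\subset K'$ and $v$ is normal to $K'$ at $y$, then $\langle v,x-y\rangle\le0$. So (3) holds. Let $N$ be the exceptional set of Theorem 2.

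At $x\in\partial K\setminus N$, the set $K$ has a unique unit normal $u$. Near $x$, its boundary therefore has the form $\{x+\xi-h(\xi)u:\xi\perp u\}$, where $h\ge0$ is convex and $h(0)=0$.

For $q\in\partial h(\xi)$, the vector $u+q$ is normal to $K$ at the corresponding point, and $h(\xi)\le\langle q,\xi\rangle$. As $\xi\to0$, (4) gives $q\to0$ and $q=M\xi+o(\|\xi\|+\|q\|)$. Thus $q=M\xi+o(\|\xi\|)$. Integration along rays yields $h(\xi)=\frac12\langle M\xi,\xi\rangle+o(\|\xi\|^2)$. □

### 4.4 Slutsky matrices

Consider $n$ goods with prices $(q,1)$ and a consumer who spends all of an income $e$. A chosen bundle has the form $(\xi,e-\langle q,\xi\rangle)$ with $\xi\in\mathbb R^m$. The weak axiom of revealed preference implies the following condition.

(W) There are no two choices each of which costs strictly less than the income in the other's budget.

For differentiable demand, the weak axiom makes the Slutsky matrix negative semidefinite [13]. Differentiability almost everywhere is known for demand derived from sufficiently regular utility functions [19]. The next result requires neither a utility function nor continuity.

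**Corollary 4** *Let a demand correspondence exhaust the budget and satisfy (W). At almost every $(q,e)$ of its domain, the choice $\xi$ is unique, and there is a negative semidefinite matrix $\Sigma$ such that the choices $\xi'$ at $(q',e')\to(q,e)$ satisfy*

$$\xi'=\xi+\Sigma(q'-q)+o\Big(\|q'-q\|+|e'-e-\langle\xi,q'-q\rangle|^{1/2}\Big).$$

*Proof* At prices $(q',1)$, the bundle chosen at $(q,e)$ costs $e+\langle\xi,q'-q\rangle$. Hence (W) is exactly (8) for the triples $(z,t,p)=(q,-e,-\xi)$. Apply (14) and put $\Sigma=-S$. □

The square root term vanishes precisely for compensated price changes, so $\Sigma$ is the Slutsky matrix of the first $m$ goods. The income derivative, in contrast, may exist nowhere. Take $p$ from Theorem 3 with $\omega(r)=r$. Then $\xi(q,e)=2-p(q,2q-e)$, for $0<q<1$ and $e>3$, is a continuous demand that satisfies (W) and has no partial derivative in $e$ at any point.

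## 5 Conclusion

We have shown that the direction of a quasimonotone mapping in $\mathbb R^n$ has a positive semidefinite compensated derivative at almost every point where it is defined. At such points it is differentiable along the orthogonal hyperplane, while across that hyperplane the sharp order of its increments is $o(r^{1/2})$. The same exponent appears in a uniform oscillation estimate, which bounds the average length of the normalized Armijo search away from small residuals, without any modulus of continuity. All these results are finite-dimensional, and we have not addressed their extension to the Hilbert space setting of [3].
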